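\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fs}{\mathcal{F}_{\rm sig}}
\newcommand{\lF}{\ell_{\rm F}}
\newcommand{\TV}{{\sf TV}}
\newcommand{\sig}{{\sf sigmoid}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\opnorm}[1]{\|#1\|_{\rm op}}
\newcommand{\fnorm}[1]{\|#1\|_{\rm F}}

\title{Limits of Shallow Discriminators for Robust Scatter Estimation:\\ A Depth Separation Caused by Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Huber's contamination model, a generative adversarial net (GAN) whose discriminator has one hidden layer estimates a $p\times p$ Gaussian covariance matrix at the minimax rate in operator norm \cite{GYZ}. We determine how far this extends to the Frobenius norm, which governs the total variation error of the fitted distribution. For one-hidden-layer discriminators of size $m$, with arbitrary activations, any smooth proper scoring rule, and log-odds of order $\epsilon$ as in \cite{GYZ}, the worst-case bias is of exact order $\epsilon(1+\sqrt p/\log(em))$. The optimal order $\epsilon$ therefore requires size $e^{\Theta(\sqrt p)}$. Two hidden layers with at most $2p+1$ units are minimax optimal in both norms, and without contamination there is no gap. For elliptical distributions with an unrestricted radial law, we show that a shallow sigmoid discriminator can return the shape of the outliers, while two hidden layers keep the Gaussian rates.
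\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ draws from $(1-\epsilon)N(0,\Sigma)+\epsilon Q$ on $\R^p$, where $Q$ is arbitrary. The minimax rate for estimating $\Sigma$ in operator norm is $\sqrt{p/n}+\epsilon$ \cite{CGR}. Gao, Yao and Zhu \cite{GYZ}, building on \cite{GLYZ}, showed that GANs derived from proper scoring rules attain this rate. They also found that the structure of the discriminator is decisive. One hidden sigmoid layer is enough for the covariance if it has intercepts, and useless if it does not.

A GAN is meant to learn a distribution, and for this purpose the operator norm is too weak. By \cite{DMR},
\begin{equation}\label{eq:DMR}
\frac1{100}\le\frac{\TV(N(0,\Gamma),N(0,\Sigma))}{1\wedge\lF(\Gamma,\Sigma)}\le\frac32,\qquad \lF(\Gamma,\Sigma)=\fnorm{\Sigma^{-1/2}\Gamma\Sigma^{-1/2}-I}.
\end{equation}
The minimax rate for $\lF$ is $p/\sqrt n+\epsilon$. An optimal operator norm bound, multiplied by $\sqrt p$, gives $p/\sqrt n+\epsilon\sqrt p$. This is optimal on clean data, but it gives no control of total variation once $\epsilon\ge p^{-1/2}$.

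One might hope to remove the factor $\sqrt p$ by a better analysis, another scoring rule, another activation, or a wider network. We show that, with one hidden layer, all of these together gain exactly a factor of order $\log m$, where $m$ is the size of the network. A second hidden layer removes the whole factor.

\paragraph{Main Contributions.}
\begin{itemize}
\item We compute, up to universal constants, the distance between two centered Gaussians induced by bounded one-hidden-layer networks of size $m$. It is the Euclidean norm of the $\log^2(em)$ largest relative eigenvalue errors, capped at one (Theorem \ref{thm:dist}).
\item We prove that the Frobenius bias of the resulting GAN is of exact order $\epsilon(1+\sqrt p/\log(em))$ (Theorem \ref{thm:bias}). The lower bound holds for every global minimizer, with Gaussian outliers. A second lower bound, for approximate minimizers, allows arbitrary subclasses, penalties and large log-odds (Theorem \ref{thm:any}). Two hidden layers attain the minimax rate (Theorem \ref{thm:deep}).
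\item For elliptical distributions, the separation appears already in operator norm and in dimension two. A shallow sigmoid discriminator of any fixed size breaks down for every $\epsilon>0$ (Theorem \ref{thm:break}). Two hidden layers estimate the shape at the Gaussian rates, uniformly over all radial laws (Theorem \ref{thm:ellip}).
\end{itemize}
All results are statistical. We make no claim about the cost of training.

\paragraph{Connections to the Literature.}
Wang and Tan \cite{WT} gave Frobenius bounds for GANs with spline discriminators, with contamination terms that grow with $p$. Dimension-free bounds are known for minimum distance estimators \cite{Yat,DL} and, up to a factor $\log(1/\epsilon)$, for polynomial-time algorithms \cite{DKKLMS}. Novikov \cite{Nov} extended the latter to elliptical distributions. Our upper bounds for two hidden layers follow the minimum distance method, and the use of cones for shape estimation goes back to \cite{Tyler,PVB}.

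The closest precedent for Theorem \ref{thm:dist} is the observation of Bai, Ma and Risteski \cite{BMR} that single ReLU units lose a factor $\sqrt p$ relative to the Wasserstein distance between Gaussians. Depth separations for function approximation were proved in \cite{ES,Dan,SES}, and under the Gaussian measure, with bounded weights, in \cite{BGO}. Domingo-Enrich \cite{DE} separated norm-bounded discriminators of depths two and three on a specially constructed pair of mixtures. Our separation concerns the risk in a classical estimation problem. It needs no bound on the weights, and it is sharp at every size.

We borrow several techniques. The rank argument in Lemma \ref{lem:smooth} is the method of partial derivatives \cite{NW}. Passing from a trace norm bound to a polynomial of low degree follows an idea of Razborov \cite{Raz}. Lemma \ref{lem:approx} combines polynomial approximation with random sampling of units, as in \cite{Bar,SES}. Moment matching by duality is standard \cite{LNS}.

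\paragraph{Paper Organization.}
Section \ref{sec:frame} defines the estimators. Section \ref{sec:nn} treats the Gaussian model and Section \ref{sec:ellip} the elliptical model. Proofs are in Section \ref{sec:proof}.

\paragraph{Notation.}
We write $N_\Gamma=N(0,\Gamma)$ and $Pf=\int f\,dP$, and $\Prob_n$ is the empirical measure. Scatter matrices are positive definite. Let $\|A\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of $A$, padded with zeros if $r>p$. Then
\begin{equation}\label{eq:norms}
\|A\|_{(r)}\le\|A\|_{(j)}\le\sqrt{j/r}\,\|A\|_{(r)}\qquad(r\le j).
\end{equation}
Put $\ell_r(\Gamma,\Sigma)=\|\Sigma^{-1/2}\Gamma\Sigma^{-1/2}-I\|_{(r)}$, so that $\ell_1$ is the relative operator norm loss and $\ell_p=\lF$. For a function class $\F$, let $d_\F(P,Q)=\sup_{f\in\F}|(P-Q)f|$. We call $\F$ symmetric if $\F=-\F$. As usual, $\sig(y)=1/(1+e^{-y})$ and $\Phi$ is the standard normal distribution function. The positive constants $c$ (small) and $C$ (large) may change between lines. They depend only on the scoring rule and on the constants implicit in hypotheses of the form $O(\cdot)$.

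\section{Estimators from Proper Scoring Rules}\label{sec:frame}

A regular proper scoring rule has the Savage representation
$$S(t,1)=G(t)+(1-t)G'(t),\qquad S(t,0)=G(t)-tG'(t),$$
with $G$ convex. We assume the following throughout. It holds for the log, quadratic and boosting scores, and for the whole Beta family studied in \cite{GYZ}.

\begin{condition}\label{cond:G}
$G$ is three times continuously differentiable near $1/2$, and $G''(1/2)>0$.
\end{condition}

Multiplying $S$ by a positive constant, we may assume $G''(1/2)=8$. For $i\in\{0,1\}$ put $\psi_i(y)=S(\sig(y),i)-S(1/2,i)$.

We write the discriminators as $\sig(\kappa f)$ with $f\in\F$, where every $f\in\F$ satisfies $\|f\|_\infty=\sup_x|f(x)|\le1$. Thus $\kappa>0$ bounds the log-odds. The normalized objective is
$$L(P,Q)=\sup_{f\in\F}L_f(P,Q),\qquad L_f(P,Q)=\frac{P\psi_1(\kappa f)+Q\psi_0(\kappa f)}{\kappa}.$$

\begin{definition}
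Given a generator class $\mathcal Q$, a \emph{$\tau$-solution at $P$} is any $\wh Q\in\mathcal Q$ with $L(P,\wh Q)\le\inf_{Q\in\mathcal Q}L(P,Q)+\tau$.
\end{definition}

The estimators of \cite{GYZ} are $0$-solutions at $\Prob_n$ with $\kappa=O(\sqrt{p/n}+\epsilon)$. Solutions at the data distribution $P$ describe the bias. Our upper bounds hold whenever $P$ is within total variation $\epsilon$ of the model. Our lower bounds use only Huber contamination.

\section{Network Structures for the Frobenius Norm}\label{sec:nn}

In this section $\mathcal Q=\{N_\Gamma\}$, and we identify a solution with its covariance matrix $\wh\Sigma$.

\subsection{The Discriminative Power of One Hidden Layer}

A ridge function is a map $x\mapsto g(u^Tx)$, where $g$ is measurable and grows at most polynomially. Let $\mathcal R(m)$ be the set of sums $f$ of at most $m$ ridge functions with $\|f\|_\infty\le1$. Each unit may have its own activation, and the weights are unrestricted. Only the sum has to be bounded. With all sums finite, define
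\begin{align*}
\Fs(m)&=\Big\{f=\sum_jw_j\,\sig(u_j^Tx+b_j):\ \sum_j|w_j|\le m,\ \|f\|_\infty\le1\Big\},\\
\F_{\max}(m)&=\Big\{f=\sum_jw_jf_j:\ f_j\in\mathcal R(m),\ \sum_j|w_j|\le m,\ \|f\|_\infty\le1\Big\}.
\end{align*}
Let $\F_{\min}(m)$ be defined like $\Fs(m)$, but with at most $m$ terms.

\begin{definition}
A \emph{shallow class of size $m$} is a symmetric class $\F$ with $\F_{\min}(m)\subset\F\subset\F_{\max}(m)$.
\end{definition}

Examples are $\mathcal R(m)$, its convex hull, and the convex class $\Fs(m)$. Size may therefore be read either as width or as total output weight. The one-hidden-layer class $\mathcal T_3$ of \cite{GYZ} corresponds to $\Fs(1)$.

\begin{thm}\label{thm:dist}
Let $\F$ be a shallow class of size $m\ge1$, and let $r_m=\lceil\log^2(em)\rceil$. For all $p$, $\Sigma$ and $\Gamma$,
$$c\,\big(1\wedge\ell_{r_m}(\Gamma,\Sigma)\big)\le d_\F(N_\Gamma,N_\Sigma)\le C\,\big(1\wedge\ell_{r_m}(\Gamma,\Sigma)\big).$$
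The constants are universal.
\end{thm}

The reason is that, along a line $s\mapsto I+sJ$ of covariance matrices, the mean of a shallow network is close to a bounded polynomial of degree $O(\log m)$. Its slope is therefore $O(\log m)$, whereas total variation grows at speed $\fnorm J$, which can be $\sqrt p$.

\subsection{Limits of One Hidden Layer}

A weak distance need not produce a bad minimizer, so Theorem \ref{thm:dist} is not yet a lower bound for the GAN. The next theorem is our main result.

\begin{thm}\label{thm:bias}
Let $\F$ be a shallow class of size $m$, and let $0<\epsilon,\kappa\le c$.
\begin{enumerate}
\item[(i)] Suppose $\kappa=O(\epsilon)$. If $\TV(P,N_\Sigma)\le\epsilon$, then every $\epsilon$-solution at $P$ satisfies
$$\lF(\wh\Sigma,\Sigma)\le C\epsilon\Big(1+\frac{\sqrt p}{\log(em)}\Big).$$
\item[(ii)] Suppose $p\ge C(1+\kappa/\epsilon)\log^2(em)$, and that either $\F$ is convex or $\kappa\le c\epsilon$. There are $\Sigma,\Sigma'$ with eigenvalues in $[1/2,2]$ such that every $c\epsilon$-solution at $P=(1-\epsilon)N_\Sigma+\epsilon N_{\Sigma'}$ satisfies
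$$\lF(\wh\Sigma,\Sigma)\ge\frac{c\,\epsilon\sqrt p}{\log(em)}.$$
\item[(iii)] If in addition $\F\subset\Fs(m)$ and $n\ge Cm^2p/\epsilon^2$, each conclusion holds with probability at least $1-e^{-p}$ for every $(c\epsilon/2)$-solution at $\Prob_n$.
\end{enumerate}
\end{thm}

No estimator has worst-case error of smaller order than $\epsilon$ \cite{CGR}. Hence, for a convex class and $\kappa=O(\epsilon)$, the rate in (i) is exact for all $p$ and $m$. A bias of order $\epsilon$ is reached if and only if $\log(em)\gtrsim\sqrt p$.

Part (ii) remains true for any smaller generator class that contains $N_I$. Taking $m=1$, the estimator of \cite[Theorem 3.1]{GYZ} has Frobenius error of order $\epsilon\sqrt p$ as soon as $n\ge Cp/\epsilon^2$. By (\ref{eq:DMR}), its fitted Gaussian stays at constant total variation distance from the truth when $\epsilon\ge p^{-1/2}$, however large $n$ is.

Theorem \ref{thm:bias} leaves room for a carefully pruned class, a penalty, or a larger $\kappa$. The following result covers these choices.

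\begin{condition}\label{cond:an}
$\psi_1$ extends holomorphically to $\{|{\rm Im}\,y|<1\}$, with bounded derivative there.
\end{condition}

For the Beta score, $\psi_1'$ is proportional to $(1+e^{-y})^{-\alpha}(1+e^y)^{-\beta-1}$. The condition thus holds for all $\alpha\ge0$ and $\beta>-1$, which includes the log and quadratic scores.

\begin{thm}\label{thm:any}
Assume Condition \ref{cond:an}. Let $\kappa>0$, $m\ge1$ and $\epsilon,\tau\in(0,1/2)$, and put
$$\Delta=\frac{\epsilon\sqrt p}{(1+\kappa)\log(em)\log((2+\kappa)/\tau)}.$$
There are laws $P_i=(1-\epsilon)N_{\Sigma_i}+\epsilon Q_i$, $i=0,1$, with the eigenvalues of $\Sigma_i$ in $[1/2,2]$ and $\fnorm{\Sigma_0-\Sigma_1}\ge c\Delta$, such that
\begin{equation}\label{eq:same}
|L_f(P_0,Q)-L_f(P_1,Q)|\le\tau/4\quad\text{for all }f\in\F_{\max}(m)\text{ and all }Q.
\end{equation}
Consequently, for every nonempty $\F\subset\F_{\max}(m)$, there are $i$ and a $\tau$-solution at $P_i$ with $\lF(\wh\Sigma,\Sigma_i)\ge c\Delta$.
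\end{thm}

Since (\ref{eq:same}) holds for each pair $(f,Q)$, the class may depend on the generator, and any data-independent penalty may be added. Unlike Theorem \ref{thm:bias}, this result only exhibits a bad approximate minimizer, although the tolerance enters through its logarithm. It gives no information when $\kappa\gtrsim\sqrt p$. In that range the output unit saturates and can act as a further hidden layer.

\subsection{Two Hidden Layers}

Consider networks with $2r$ square units followed by one sigmoid unit,
$$\D(r)=\Big\{w\,\sig(q(x)):\ |w|\le1,\ q(x)=v_0+\sum_{l=1}^{2r}v_l(u_l^Tx+b_l)^2\Big\},$$
where $v_l,u_l,b_l$ are unrestricted. Both activations are permitted in $\mathcal R(m)$, so the gain below is due to depth.

\begin{thm}\label{thm:deep}
Suppose $\sqrt{p/n}+\epsilon\le c$ and $\kappa,\tau=O(\sqrt{p/n}+\epsilon)$. Let $\F=\D(r)$ with $r=p\wedge(1+\lfloor n\epsilon^2/p\rfloor)$. If $\TV(P,N_\Sigma)\le\epsilon$, then with probability at least $1-e^{-(p+n\epsilon^2)}$, every $\tau$-solution at $\Prob_n$ satisfies
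$$\ell_j(\wh\Sigma,\Sigma)\le C\Big(\sqrt{\frac{pj}n}+\epsilon\Big)\quad\text{for all }1\le j\le p.$$
\end{thm}

The first term is unavoidable on clean data \cite{MW}, and the second under contamination \cite{CGR}. One estimator is thus minimax optimal in the operator norm, the Frobenius norm, and all the norms $\|\cdot\|_{(j)}$ between them.

\section{Elliptical Distributions}\label{sec:ellip}

Let $p\ge2$. Denote by $E(\theta,\Sigma,\xi)$ the law of $\theta+\xi\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and $\xi>0$ is an independent random variable. In this section $\mathcal Q$ consists of all such laws. Only the shape of $\Sigma$ is identifiable, so we use the loss $\bar\ell_j(\Gamma,\Sigma)=\inf_{a>0}\ell_j(a\Gamma,\Sigma)$.

A conclusion of \cite{GYZ} is that the elliptical model needs no richer discriminator than the Gaussian model. Their theorem assumes that the standardized marginal gives mass at least $1/M'$ to $[1/4,1/3]$, with $M'$ bounded. Without such an assumption the conclusion fails.

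\begin{thm}\label{thm:break}
Use the log score, any $\kappa>0$, and $\F=\Fs(m)$ with any $m\ge1$. For all $\epsilon\in(0,1)$, $\zeta>0$, $\Sigma$ and $\Sigma'$, there are a radial variable $\xi$ and a $\tau>0$ such that every $\tau$-solution at
$$P=(1-\epsilon)E(0,\Sigma,\xi)+\epsilon N_{\Sigma'}$$
has $\bar\ell_1(\wh\Sigma,\Sigma')\le\zeta$. The same holds for every $(\tau/2)$-solution at $\Prob_n$, with probability at least $1-e^{-p}$, once $n$ is large enough.
\end{thm}

The estimator thus reports the shape of the outliers, however few they are. The radial law in this example is spread over many orders of magnitude, so there is no conflict with \cite[Theorem 5.1]{GYZ}. With a second hidden layer, no condition on the radial law is needed.

\begin{thm}\label{thm:ellip}
Take $n,\epsilon,\kappa,\tau$ and $\F=\D(r)$ as in Theorem \ref{thm:deep}. If $\TV(P,E(\theta,\Sigma,\xi))\le\epsilon$, then with probability at least $1-e^{-(p+n\epsilon^2)}$, every $\tau$-solution at $\Prob_n$ satisfies
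$$\bar\ell_j(\wh\Sigma,\Sigma)\le C\Big(\sqrt{\frac{pj}n}+\epsilon\Big)\quad\text{for all }1\le j\le p.$$
The constant does not depend on $\theta$, $\Sigma$ or $\xi$.
\end{thm}

For comparison, \cite{Nov} obtains Frobenius error $O(\epsilon\log(1/\epsilon))$ under lower bounds on the dimension and on the effective rank. That estimator runs in polynomial time and tolerates adaptive corruptions. Theorem \ref{thm:ellip} addresses neither point, but it removes the logarithm and both conditions.

\section{Proofs}\label{sec:proof}

\subsection{Some Lemmas}

The following lemmas are proved in Section \ref{sec:aux}. Throughout, $k=\log(em)\ge1$.

\begin{lemma}\label{lem:obj}
There is a number $b_S$ such that, for $\kappa\le c$ and $\|f\|_\infty\le1$,
\begin{equation}\label{eq:sand}
(P-Q)f-C\kappa(P+Q)f^2\le L_f(P,Q)\le(P-Q)(f+b_S\kappa f^2).
\end{equation}
If $\F$ is symmetric, $Q^*\in\mathcal Q$, and $\wh Q$ is a $\tau$-solution at $P$, then
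\begin{equation}\label{eq:oracle}
d_\F(\wh Q,Q^*)\le2d_\F(P,Q^*)+C\kappa+\tau.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:emp}
(a) If $\psi_1$ is $C_0$-Lipschitz on $[-\kappa,\kappa]$, then with probability at least $1-e^{-p}$, we have $|L_f(\Prob_n,Q)-L_f(P,Q)|\le CC_0m\sqrt{p/n}$ for all $f\in\Fs(m)$ and all $Q$.

(b) Let $\mathcal A_r$ be the family of sets $\{q>0\}$, with $q$ as in the definition of $\D(r)$. Then $d_{\D(r)}(P,Q)=\sup_{A\in\mathcal A_r}|P(A)-Q(A)|$. Moreover, $d_{\D(r)}(\Prob_n,P)\le C(\sqrt{pr/n}+\epsilon)$ with probability at least $1-e^{-(p+n\epsilon^2)}$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $f\in\F_{\max}(m)$, let $d\ge1$ be an integer, and let $J$ be symmetric with $\opnorm J\le1$. Then for $|s|<1$,
$$g(s):=N_{I+sJ}f^d=\sum_{j\ge0}g_js^j,\qquad|g_j|\le e^{2dk}2^{j/2}.$$
For $d\in\{1,2\}$ and $|s|\le1/4$, we have $|g'(s)|\le Ck$ and $|g''(s)|\le Ck^2$.
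\end{lemma}

Define $\Psi(y)=\frac1{32}\int_{-16}^{16}\mathbb I\{y<z\}\,dz$. This function decreases from $1$ to $0$, with slope $-1/32$ on $[-16,16]$. For a unit vector $a\in[0,\infty)^r$, put
$$\mu=\sum_ia_i\in[1,\sqrt r],\qquad F_a(x)=\Psi\Big(\sum_ia_ix_i^2-\mu\Big).$$

\begin{lemma}\label{lem:test}
Let $Z\sim N(0,I_r)$, $Y=\sum_ia_i(Z_i^2-1)$ and $V=\sum_ia_i^2Z_i^2$. The event $\Omega=\{|Y|\le7,\ V\ge1/2\}$ has probability at least $1/24$. If $t\in\R$ and $\Gamma=I_r+t\,\diag(a)$ is positive definite, then $|(N_I-N_\Gamma)F_a|\ge c_1(1\wedge|t|)$, where $c_1=1/1536$.
\end{lemma}

\begin{lemma}\label{lem:approx}
For each $\eta\in(0,1)$ there is $C_\eta\ge1$ with the following property. For all $r$ and $a$, some network $f=\sum_jw_j\,\sig(u_j^Tx+b_j)$ satisfies $\sup_{\R^r}|f-F_a|\le\eta$, and both its width and $\sum_j|w_j|$ are at most $e^{C_\eta\sqrt r}$.
\end{lemma}

\begin{lemma}\label{lem:cone}
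Let $p\ge2$, $X=\xi U$ and $\theta'\in\R^p$. For every Borel set $K$ that is invariant under multiplication by positive scalars,
$$|\Prob(X\in\theta'+K)-\Prob(X\in K)|\le C\,\Prob(\xi|U_1|\le\|\theta'\|).$$
\end{lemma}

We also use a simple selection step. Let $\delta\in\R^p$ be nonzero and let $r\ge1$. Among the $r\wedge p$ entries of $\delta$ that are largest in absolute value, keep either the positive or the negative ones, whichever have the larger Euclidean norm. This gives an index set $\mathcal I$, a nonnegative unit vector $a$ and a real number $t$ with
\begin{equation}\label{eq:select}
|\mathcal I|\le r,\qquad\delta_{\mathcal I}=ta,\qquad|t|\ge\|\diag(\delta)\|_{(r)}/\sqrt2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:dist}}

The classes $\F_{\min}(m)$ and $\F_{\max}(m)$ are invariant under invertible linear maps. We may therefore assume $\Sigma=I$ and $\Gamma=I+\diag(\delta)$ with $\delta\ne0$. Write $\ell=\ell_{r_m}(\Gamma,I)$.

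For the upper bound, we may assume $\ell\le1/4$, since $d_\F\le2$. Split $\diag(\delta)=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the $r_m\wedge p$ entries of largest absolute value. Then $\fnorm{\Delta_1}=\ell$ and $\opnorm{\Delta_2}\le\ell/k$. Let $f\in\F_{\max}(m)$. Lemma \ref{lem:smooth} gives $|(N_I-N_{I+\Delta_2})f|\le Ck\opnorm{\Delta_2}\le C\ell$, and (\ref{eq:DMR}) gives $|(N_{I+\Delta_2}-N_\Gamma)f|\le3\ell$.

For the lower bound, fix $\eta=c_1/6$ and let $r=\lfloor(\log m/C_\eta)^2\rfloor$. If $r=0$, then $r_m\le C$. Choose $i$ with $|\delta_i|$ maximal. The units $\sig(\lambda(x_i-1))$ with $\lambda\to\infty$ give
$$d_\F(N_\Gamma,N_I)\ge|\Phi(1)-\Phi((1+\delta_i)^{-1/2})|\ge c(1\wedge|\delta_i|)\ge c(1\wedge\ell).$$
If $r\ge1$, then $cr_m\le r\le r_m$. Apply (\ref{eq:select}), and note that $|t|\ge c\ell$ by (\ref{eq:norms}). Let $f$ be the network of Lemma \ref{lem:approx} in the coordinates $\mathcal I$. Then $f/2\in\F_{\min}(m)$. Since $f-F_a$ depends only on $x_{\mathcal I}$, we can apply (\ref{eq:DMR}) to the marginals on $\mathcal I$ and obtain
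$$|(N_I-N_\Gamma)(f-F_a)|\le3\eta(1\wedge|t|).$$
Lemma \ref{lem:test} now yields $|(N_I-N_\Gamma)f|\ge\frac12c_1(1\wedge|t|)$. \qed

\subsection{Proofs of Theorem \ref{thm:bias} and Theorem \ref{thm:any}}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
(i) We have $d_\F(P,N_\Sigma)\le2\epsilon$, so (\ref{eq:oracle}) and Theorem \ref{thm:dist} give $1\wedge\ell_{r_m}(\wh\Sigma,\Sigma)\le C\epsilon<1$. Now use (\ref{eq:norms}).

(ii) Let $J$ be diagonal with entries $\pm1$. Let $\lambda\in(0,1/4)$ be a constant to be chosen. Until it is chosen, no other constant depends on it. Put
$$t=\frac{\lambda\epsilon}k,\qquad t'=-\frac{\lambda(1-\epsilon)}k,\qquad\Sigma=I+tJ,\qquad\Sigma'=I+t'J.$$
Then $(1-\epsilon)t+\epsilon t'=0$ and $(1-\epsilon)t^2+\epsilon t'^2\le\lambda^2\epsilon/k^2$. Expand the function $g$ of Lemma \ref{lem:smooth} at zero. The linear terms cancel, and so
\begin{equation}\label{eq:hide}
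|(P-N_I)f^d|\le C\lambda^2\epsilon\qquad(f\in\F_{\max}(m),\ d=1,2).
\end{equation}
By (\ref{eq:sand}), it follows that
\begin{equation}\label{eq:atI}
L(P,N_I)\le C\lambda^2\epsilon.
\end{equation}

Now let $\Gamma$ have at least $p/4$ eigenvalues outside $(1-t/2,1+t/2)$. We claim that
\begin{equation}\label{eq:atG}
L(P,N_\Gamma)\ge c\lambda\epsilon-C\lambda^2\epsilon.
\end{equation}
Let $B=\lceil\kappa/(\lambda^2\epsilon)\rceil$. The assumption on $p$, with its constant chosen after $\lambda$, ensures $Br_m\le p/4$. From an orthonormal eigenbasis of $\Gamma$, select $B$ disjoint blocks of $r_m$ vectors with eigenvalues outside the above interval. The marginal of $N_\Gamma$ on each block has $\ell_{r_m}$ distance at least $\sqrt{r_m}\,t/2\ge\lambda\epsilon/2$ from the identity. By Theorem \ref{thm:dist} in dimension $r_m$, there are $f_1,\dots,f_B\in\F_{\min}(m)$, each depending only on its own block, with $(N_I-N_\Gamma)f_l\ge c\lambda\epsilon$.

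If $\kappa\le\lambda^2\epsilon$, then (\ref{eq:sand}) and (\ref{eq:hide}) applied to $f_1$ prove (\ref{eq:atG}). Otherwise $\F$ is convex by assumption, provided the constant in the hypothesis $\kappa\le c\epsilon$ is at most $\lambda^2$. Since $\F$ contains all constants in $[-1/2,1/2]$, it contains
$$f=\frac1{3B}\sum_{l=1}^B(f_l-N_If_l).$$
We have $N_If=0$, and $\nu:=-N_\Gamma f$ lies in $[c\lambda\epsilon,1]$. The $f_l$ are independent under both $N_I$ and $N_\Gamma$, so $N_If^2\le1/B$ and $N_\Gamma f^2\le1/B+\nu^2$. By (\ref{eq:sand}) and (\ref{eq:hide}),
$$L_f(P,N_\Gamma)\ge\nu-C\lambda^2\epsilon-C\kappa\big(2/B+\nu^2+C\lambda^2\epsilon\big)\ge\nu/2-C\lambda^2\epsilon.$$
The last step uses $\kappa\le c$ and $\kappa/B\le\lambda^2\epsilon$. This proves (\ref{eq:atG}).

Fix $\lambda$ so small that the right side of (\ref{eq:atG}) exceeds that of (\ref{eq:atI}) by $2c_2\epsilon$, for some constant $c_2>0$. Then every $c_2\epsilon$-solution has at least $3p/4$ eigenvalues within $t/2$ of $1$. All eigenvalues of $\Sigma$ equal $1\pm t$. The Hoffman--Wielandt inequality gives $\fnorm{\wh\Sigma-\Sigma}^2\ge3pt^2/16$. Finally, $\lF(\wh\Sigma,\Sigma)\ge\fnorm{\wh\Sigma-\Sigma}/2$.

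(iii) For $\kappa\le c$, the function $\psi_1$ is $2$-Lipschitz on $[-\kappa,\kappa]$. On the event of Lemma \ref{lem:emp}(a), every $\tau$-solution at $\Prob_n$ is a $(\tau+Cm\sqrt{p/n})$-solution at $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Put $\phi(y)=\psi_1(\kappa y)/\kappa$. The left side of (\ref{eq:same}) equals $|(P_0-P_1)\phi(f)|$. Let $\rho=1+1/(1+\kappa)$. The ellipse with foci $\pm1$ and sum of semiaxes $\rho$ lies in $\{|y|\le2,\ |{\rm Im}\,y|\le1/(1+\kappa)\}$. By Condition \ref{cond:an}, $\phi$ is holomorphic and bounded by $C$ inside this ellipse. Its $j$th Chebyshev coefficient is therefore at most $2C\rho^{-j}$ in absolute value \cite{DeL}. Truncate the Chebyshev series at degree
$$d=\lceil C(1+\kappa)\log((2+\kappa)/\tau)\rceil.$$
This gives a polynomial $\pi$ with $|\phi-\pi|\le\tau/16$ on $[-1,1]$. The absolute values of its monomial coefficients sum to at most $C3^d$.

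Let $J$ be diagonal with entries $\pm1$, and let $f\in\F_{\max}(m)$. By Lemma \ref{lem:smooth}, the $j$th Taylor coefficient of $s\mapsto N_{I+sJ}\pi(f)$ is at most $C3^de^{2dk}2^{j/2}$ in absolute value. On $[-1/2,1/2]$, truncation at degree $D=\lceil Cdk\rceil$ costs at most $\tau/16$. Hence $s\mapsto N_{I+sJ}\phi(f)$ is within $\tau/8$ of a polynomial of degree $D$ on this interval.

Set $t=\epsilon/(3D)$. Equip the polynomials of degree at most $D$ with the supremum norm on $[-1/2,1/2]$. By Bernstein's inequality (\ref{eq:bern}) below, the functional $R\mapsto(1-\epsilon)(R(t)-R(0))$ has norm at most $3Dt=\epsilon$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure on $[-1/2,1/2]$ of norm at most $\epsilon$. This measure has total mass zero. After adding a common measure to its positive and negative parts, we can write it as $\epsilon(\nu_0-\nu_1)$, with $\nu_0,\nu_1$ probability measures. Thus $(1-\epsilon)\delta_0+\epsilon\nu_0$ and $(1-\epsilon)\delta_t+\epsilon\nu_1$ have the same moments up to order $D$.

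Take $\Sigma_0=I$, $\Sigma_1=I+tJ$ and $Q_i=\int N_{I+sJ}\,d\nu_i(s)$. Then (\ref{eq:same}) holds, and $\fnorm{\Sigma_0-\Sigma_1}=t\sqrt p\ge c\Delta$. By (\ref{eq:same}), a $(\tau/2)$-solution at $P_0$ is a $\tau$-solution at both $P_0$ and $P_1$. It has Frobenius distance at least $t\sqrt p/2$ from one of $\Sigma_0,\Sigma_1$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:deep}, \ref{thm:break} and \ref{thm:ellip}}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
Let $\gamma=\sqrt{pr/n}+\epsilon$, so that $\gamma\le\sqrt{p/n}+2\epsilon$. By Lemma \ref{lem:emp}(b) and (\ref{eq:oracle}), $d_{\D(r)}(N_{\wh\Sigma},N_\Sigma)\le C\gamma$ with the stated probability. By linear invariance, assume $\Sigma=I$ and $\wh\Sigma=I+\diag(\delta)$, and apply (\ref{eq:select}). The function $F_a(x_{\mathcal I})$ is a mixture of indicators of sets in $\mathcal A_r$. Lemma \ref{lem:test} gives $1\wedge|t|\le C\gamma<1$, and hence $\ell_r\le C\gamma$.

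For $j\le r$ we have $\ell_j\le\ell_r$, which suffices. If $r<j\le p$, then $r\ge n\epsilon^2/p$, so $\gamma\le2\sqrt{pr/n}$. Then (\ref{eq:norms}) gives $\ell_j\le C\sqrt{pj/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:break}]
By linear invariance, assume $\Sigma'=I$. Let $d_H(P,Q)$ be the supremum of $|P(A)-Q(A)|$ over halfspaces $A$. For the normalized log score, $\psi_1(y)=\psi_0(-y)=2\log(2\,\sig(y))$, and $y-y^2/4\le\psi_1(y)\le y$ on $\R$. A sigmoid unit is a mixture of halfspace indicators, and each such indicator is a pointwise limit of sigmoid units. Therefore
\begin{equation}\label{eq:half}
\frac{d_H(P,Q)^2}{2(1+\kappa)}\le\max_{0\le w\le1}\Big(w\,d_H(P,Q)-\frac{\kappa w^2}2\Big)\le L(P,Q)\le m\,d_H(P,Q).
\end{equation}

Let $\log\xi$ be uniform on $[\Lambda,2\Lambda]$, let $\tau=1/\Lambda$, and send $\Lambda\to\infty$ with all else fixed. The law $Q^*=(1-\epsilon)E(0,I,\xi)+\epsilon N_I$ is spherical, so it belongs to $\mathcal Q$. For a unit vector $u$, the projection of $E(0,\Sigma,\xi)$ on $u$ is the law of $\sqrt{u^T\Sigma u}\,\xi U_1$. The laws of $a\xi$ and $\xi$ are within total variation $|\log a|/\Lambda$. Hence $d_H(P,Q^*)\to0$. By (\ref{eq:half}), $d_H(P,\wh Q)\to0$ uniformly over all $\tau$-solutions $\wh Q=E(\wh\theta,\wh\Sigma,\wh\xi)$.

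Since $\xi\ge e^\Lambda$, we have $P(u^TX\le z)\to H(z):=(1-\epsilon)/2+\epsilon\Phi(z)$, uniformly in $u$ and $|z|\le2$. The same then holds under $\wh Q$. As $H$ is continuous and strictly increasing, the quantiles of $u^TX$ under $\wh Q$ at the levels $H(\pm1)$ tend to $\pm1$, uniformly in $u$. But under $\wh Q$, the variable $u^TX$ has the law of $u^T\wh\theta+(u^T\wh\Sigma u)^{1/2}\,\wh\xi U_1$. The difference of the two quantiles is therefore $a(u^T\wh\Sigma u)^{1/2}$, with $a$ independent of $u$. It follows that $\opnorm{a^2\wh\Sigma/4-I}\to0$. The statement for $\Prob_n$ follows from Lemma \ref{lem:emp}(a), because $\psi_1$ is $2$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ellip}]
Let $\gamma=\sqrt{pr/n}+\epsilon$, and let $\wh Q=E(\wh\theta,\wh\Sigma,\wh\xi)$ be a $\tau$-solution. As in the proof of Theorem \ref{thm:deep}, with the stated probability, $\wh Q$ and $E(\theta,\Sigma,\xi)$ differ by at most $C\gamma$ on every set in $\mathcal A_r$. This family is affine invariant, so we may assume that $\theta=0$, $\Sigma=I$ and $\wh\Sigma$ is diagonal.

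We first remove the error in the center. The family $\mathcal A_r$ contains all open halfspaces, since $4z=(z+1)^2-(z-1)^2$. If $\wh\theta\ne0$, the halfspace $\{\wh\theta^Tx>\|\wh\theta\|^2\}$ has $\wh Q$-probability $1/2$. Hence $\Prob(\xi|U_1|\le\|\wh\theta\|)\le C\gamma$, which is also true if $\wh\theta=0$. Let $K=\{\sum_iv_ix_i^2>0\}$, with at most $2r$ nonzero $v_i$. Then $\wh\theta+K\in\mathcal A_r$, $\wh Q(\wh\theta+K)=N_{\wh\Sigma}(K)$ and $\Prob(\xi U\in K)=N_I(K)$. Lemma \ref{lem:cone} gives
\begin{equation}\label{eq:cones}
|N_{\wh\Sigma}(K)-N_I(K)|\le C\gamma.
\end{equation}

Rescaling $\wh\Sigma$ does not affect (\ref{eq:cones}). We may thus write $\wh\Sigma=I+\diag(\delta)$, where at least $\lceil p/2\rceil$ entries of $\delta$ are nonnegative and at least $\lceil p/2\rceil$ are nonpositive. Assume $\delta\ne0$, and apply (\ref{eq:select}) with $r'=r\wedge\lceil p/2\rceil$. By (\ref{eq:norms}), $|t|\ge\ell_r(\wh\Sigma,I)/2$. Choose a set $\mathcal J$ of $r'$ indices with $t\delta_j\le0$. It is disjoint from $\mathcal I$. Define
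$$R(x)=\frac1{r'}\sum_{j\in\mathcal J}x_j^2,\qquad T(x)=\frac{\sum_{i\in\mathcal I}a_ix_i^2}{R(x)}-\mu.$$
Almost everywhere, $\Psi(T)$ is a mixture of indicators of cones $K$ of the above form. So $|(N_{\wh\Sigma}-N_I)\Psi(T)|\le C\gamma$.

Let $Z\sim N_I$, and define $Y,V,\Omega$ from $Z_{\mathcal I}$ as in Lemma \ref{lem:test}. By the choice of $\mathcal J$,
$$T(Z)=\frac{Y-\mu(R(Z)-1)}{R(Z)},\qquad{\rm sign}(t)\big(T(\wh\Sigma^{1/2}Z)-T(Z)\big)\ge\frac{|t|V}{R(Z)}\ge0.$$
The event $\{|R(Z)-1|\le1/(2\sqrt{r'})\}$ is independent of $\Omega$. Its probability is positive for each $r'$ and has a positive limit by the central limit theorem, so it is at least $c$. On its intersection with $\Omega$, we have $|T(Z)|\le15$ and $|t|V/R(Z)\ge|t|/3$. Since $\Psi$ is monotone, $|(N_{\wh\Sigma}-N_I)\Psi(T)|\ge c(1\wedge|t|)$. Thus $\ell_r(\wh\Sigma,I)\le C\gamma$ for this scaling of $\wh\Sigma$. The bounds for all $j$ follow as in the proof of Theorem \ref{thm:deep}.
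\end{proof}

\subsection{Proofs of Auxiliary Lemmas}\label{sec:aux}

We use three classical facts. First, Bernstein's inequality \cite{DeL} states that a polynomial $R$ of degree $D$ satisfies
\begin{equation}\label{eq:bern}
|R'(s)|\le\frac{D}{\sqrt{h^2-s^2}}\max_{[-h,h]}|R|\qquad(|s|<h).
\end{equation}
Second, by Jackson's theorem \cite{DeL}, an $M$-Lipschitz function on $[0,1]$ is within $CM/D$ of a polynomial of degree $D$. Third, for a family of sets of VC dimension $v$, the Rademacher average on any $n$ points is at most $C\sqrt{v/n}$ \cite{DL}. The same bound then holds for mixtures of the indicators of these sets.

\begin{proof}[Proof of Lemma \ref{lem:obj}]
With $t=\sig(y)$, the Savage representation gives $\psi_1'(y)=t(1-t)^2G''(t)$ and $\psi_0'(y)=-t^2(1-t)G''(t)$. Hence $\psi_1'(0)=-\psi_0'(0)=1$ and $\psi_1''(0)+\psi_0''(0)=-1$. For a suitable $b_S$,
$$\psi_1(y)=(y+b_Sy^2)-y^2/4+o(y^2),\qquad\psi_0(y)=-(y+b_Sy^2)-y^2/4+o(y^2).$$
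This proves (\ref{eq:sand}). For symmetric $\F$ it follows that $|L-d_\F|\le C\kappa$. Then $d_\F(P,\wh Q)\le d_\F(P,Q^*)+2C\kappa+\tau$, and the triangle inequality gives (\ref{eq:oracle}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:emp}]
Note that $\sig(q)=\int\mathbb I\{q>z\}\,\sig'(z)\,dz$.

For (a), the difference equals $(\Prob_n-P)\psi_1(\kappa f)/\kappa$. By symmetrization and contraction, its expected supremum is at most $CC_0m$ times the Rademacher average of halfspaces, which is at most $C\sqrt{p/n}$. The summands are bounded by $C_0$, so McDiarmid's inequality completes the proof.

For (b), the identity follows from the mixture formula and from $\sig(\lambda q-\sqrt\lambda)\to\mathbb I\{q>0\}$ as $\lambda\to\infty$. For fixed $x$, the condition $q(x)>0$ is one cubic inequality in $2r(p+2)+1$ parameters. Hence $\mathcal A_r$ has VC dimension at most $Cpr$ \cite{GJ}. Apply symmetrization and McDiarmid's inequality again.
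\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Let $Z\sim N_I$. For $h\in L^2(N_I)$, let $A_j(h)$ be the symmetric tensor of $j$th derivatives of $\theta\mapsto\E h(Z+\theta)$ at zero. These are the Hermite coefficients of $h$, and Parseval's identity reads
$$N_I(h\tilde h)=\sum_{j\ge0}\frac{\langle A_j(h),A_j(\tilde h)\rangle}{j!}.$$
For $|s|<1$, the likelihood ratio $\tilde h=dN_{I+sJ}/dN_I$ lies in $L^2(N_I)$, and $\E\tilde h(Z+\theta)=\exp(s\theta^TJ\theta/2)$. Therefore
$$N_{I+sJ}h=\sum_{j\ge0}\frac{s^j}{2^jj!}\,{\rm tr}\big(M_j(h)J^{\otimes j}\big),$$
where $M_j(h)$ is the tensor $A_{2j}(h)$ viewed as a $p^j\times p^j$ matrix, and $J^{\otimes j}$ is the Kronecker power. Suppose $|h|\le1$. Parseval's identity gives $\fnorm{M_j(h)}\le\sqrt{(2j)!}\le2^jj!$. Since $\opnorm{J^{\otimes j}}\le1$, the trace is bounded by the nuclear norm of $M_j(h)$. So the coefficient of $s^j$ is at most $\sqrt{{\rm rank}\,M_j(h)}$ in absolute value.

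If a function depends only on the projection of $x$ onto a subspace $W$ of dimension at most $d$, the range of its matrix $M_j$ lies in the $j$th symmetric power of $W$. The rank is then at most $\binom{d+j-1}{j}\le2^{d+j}$. A product $h$ of $d$ members of $\mathcal R(m)$ is bounded by $1$, and it is a sum of at most $m^d$ such functions, each in $L^2(N_I)$. Its coefficients are thus at most $(2m)^{d/2}2^{j/2}$. Finally, $f^d$ is a linear combination of such products with total weight at most $m^d$. Hence $|g_j|\le(2m^3)^{d/2}2^{j/2}\le e^{2dk}2^{j/2}$.

Now let $d\le2$, and split the series at degree $D=\lceil12k\rceil$. On the complex disc $|s|\le1/2$, the tail is at most $e^{4k}\sum_{j>D}2^{-j/2}\le3$. By Cauchy's estimates, its first two derivatives are at most $C$ on $[-1/4,1/4]$. Since $|g|\le1$ for real $s$, the polynomial part is bounded by $4$ on $[-1/2,1/2]$. Apply (\ref{eq:bern}) to it with $h=1/2$, and then to its derivative with $h=3/8$. This bounds its first two derivatives on $[-1/4,1/4]$ by $CD$ and $CD^2$.
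\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
We have $\E Y^2=2$, $\E V=1$ and $\E V^2\le3$. The Paley--Zygmund and Chebyshev inequalities give $\Prob(\Omega)\ge1/12-2/49\ge1/24$. Next, $(N_I-N_\Gamma)F_a=\E[\Psi(Y)-\Psi(Y+tV)]$. The integrand has a constant sign. On $\Omega$, its absolute value is at least $(1\wedge|t|)/64$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Put $q=\sum_ia_ix_i^2/\mu$ and $y=q/(1+q)\in[0,1)$. The function $F_a=\Psi(\mu(q-1))$ vanishes for $q\ge17$. Hence $F_a=\sqrt{1-y}\,\varphi(y)$, where $\varphi$ vanishes on $[17/18,1]$, is bounded by $\sqrt{18}$, and is $C\sqrt r$-Lipschitz. By Jackson's theorem, $\varphi$ is within $\eta/3$ of a polynomial $\sum_{j\le D}\pi_jy^j$ with $D\le C\sqrt r/\eta$. This polynomial is bounded by $6$ on $[0,1]$. Its coefficients in the Chebyshev basis $T_j(2y-1)$ are therefore at most $12$. The monomial coefficients of $T_j(2y-1)$ have absolute sum $T_j(3)\le6^j$, so $\sum_j|\pi_j|\le15\cdot6^D$.

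Let $\omega\sim N(0,\diag(a)/\mu)$, so that $\omega^Tx\sim N(0,q)$. For $h_j(z)=z^{2j}e^{-z^2/2}/(2j-1)!!$, with $(-1)!!=1$, a Gaussian integral gives
$$\E h_j(\omega^Tx)=q^j(1+q)^{-j-1/2}=y^j\sqrt{1-y}.$$
So $h=\sum_j\pi_jh_j$ satisfies $|\E h(\omega^Tx)-F_a(x)|\le\eta/3$ for all $x\in\R^r$. Each $h_j$ is even and is unimodal on $[0,\infty)$. It is at most $2^j$, because $(2j-1)!!\ge j!\ge(j/e)^j$. Thus $W:=\int|h'|\le60\cdot12^D$.

The function $h$ is continuous and vanishes at infinity. Integration by parts shows that $\int\sig(\lambda(z-b))h'(b)\,db$ is the convolution of $h$ with a logistic density of scale $1/\lambda$. Fix $\lambda$ so large that this convolution is uniformly within $\eta/3$ of $h$. Draw $m'$ independent pairs $(\omega_i,b_i)$, where $\omega_i$ is a copy of $\omega$ and $b_i$ is independent of it with density $|h'|/W$. Set
$$f(x)=\frac W{m'}\sum_{i=1}^{m'}{\rm sign}(h'(b_i))\,\sig\big(\lambda(\omega_i^Tx-b_i)\big).$$
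Then $|\E f(x)-F_a(x)|\le2\eta/3$ for all $x$. As a function of $(\omega,b)$, each sigmoid is a mixture of indicators of halfspaces in $\R^{r+1}$. After symmetrization the signs are absorbed by the Rademacher variables, and so $\E\sup_x|f(x)-\E f(x)|\le CW\sqrt{r/m'}$. For $m'=\lceil CW^2r/\eta^2\rceil$, some realization is within $\eta$ of $F_a$ on all of $\R^r$. Both $m'$ and $W$ are at most $e^{C_\eta\sqrt r}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
Let $h\in\R^p$ with $\|h\|\le p^{-1/2}<1$. Write $U=h+\rho w$, where $w$ is a unit vector and $\rho>0$. Then
$$\rho=-h^Tw+\sqrt{1-\|h\|^2+(h^Tw)^2}\ge1-|h^Tw|-\|h\|^2.$$
Comparing surface elements, the density of $w$ relative to the uniform law is $\rho^{p-1}/(w^TU)$, where $0<w^TU\le1$. This density is at least $1-p(|h^Tw|+\|h\|^2)$. The law of $w$ is therefore within total variation $p(\|h\|/\sqrt p+\|h\|^2)\le2\sqrt p\|h\|$ of the uniform law. Condition on $\xi$ and take $h=\theta'/\xi$. This gives
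$$|\Prob(X\in\theta'+K)-\Prob(X\in K)|\le2\,\E\big[1\wedge(\sqrt p\|\theta'\|/\xi)\big].$$
The density of $U_1$ is at least $c\sqrt p$ on $\{|z|\le(2p)^{-1/2}\}$. Hence $1\wedge(\sqrt p\,z)\le C\,\Prob(|U_1|\le z)$ for all $z\ge0$, which completes the proof.
\end{proof}

\end{document}
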